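# How Much Independence Does It Take to Improve the Cantelli and Scarf Bounds?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooled demands, bundle valuations and cumulative price changes are sums of $N$ random variables of which often only the mean and variance are known. Cantelli's bound on the tail probability and Scarf's bound on the expected loss require only zero correlation. We ask how much independence is needed to improve them. For identically distributed, $k$-wise independent summands, we determine for every $k$ whether the bounds remain sharp as $N\to\infty$. Index each threshold by the upper-tail probability $p$ of its extreme two-point distribution. For $k\le3$, both bounds remain sharp for all $p$. For $k=4$, they remain sharp exactly when $p$ equals $1/2$, $m/(2m+1)$ or $(m+1)/(2m+1)$ for a positive integer $m$. For $k=5$, they remain sharp only at $p=1/2$, and for $k\ge6$ they never do. No moment beyond the variance is assumed. We also give closed-form improvements for every finite $N$ under four-wise and six-wise independence. Far in the tail, four-wise independence already reduces the worst-case expected loss by as much as full independence does, to leading order.

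## 1. Introduction

Two inequalities underlie most decisions made from a mean and a variance. Cantelli's inequality bounds a tail probability, and Scarf's (1958) inequality bounds an expected linear loss, with uses ranging from inventory control to option pricing (Lo 1987). Both apply to a sum of uncorrelated variables by *aggregation*, that is, by treating the sum as one variable.

Li and Prokhorov (2024) observe that aggregation wastes information when the summands are independent. The extreme distributions have two atoms, whereas a sum of $N$ independent nondegenerate variables takes at least $N+1$ values. They propose smaller bounds and report sizeable savings. Their comparison is between two ends of a scale, zero correlation and mutual independence. The latter is a statement about an $N$-dimensional distribution, which a decision maker who knows two moments can hardly verify.

This paper asks where on the scale the savings begin. Variables are *$k$-wise independent* if every subfamily of at most $k$ of them is independent. Let $p$ be the probability of the upper atom of the extreme distribution. For identically distributed summands, Table 1 gives the answer (Theorem 2).

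**Table 1. When Aggregation Remains Sharp as $N\to\infty$**

| Independence | Values of $p$ at which both bounds remain sharp |
|---|---|
| $k=2,3$ | all $p\in(0,1)$ |
| $k=4$ | $\frac13,\frac25,\frac37,\dots$; $\ \frac12$; $\ \dots,\frac47,\frac35,\frac23$ |
| $k=5$ | $\frac12$ only |
| $k\ge6$ | none |

Consider a warehouse that pools many four-wise independent demands. Relative to Scarf's cost, it can guarantee a fixed percentage saving if the ratio of shortage cost to holding cost is $5:3$. It cannot if the ratio is $2:1$ or $3:2$.

The table rests on a rigidity theorem, which may be of separate interest (Theorem 1). Suppose that a sum of many $2r$-wise independent variables, each with a small share of the variance, approaches a distribution with $r$ atoms and the same variance. Then the summands are either in the normal regime, or are close to rare jumps of one common size. The second alternative resembles the equal range property of Li and Prokhorov. It requires all zeros of a Charlier polynomial to be integers, and this produces the fractions in Table 1. Comparing fourth moments does not settle the question, because an event of vanishing probability can carry any missing part of the fourth moment.

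Our second set of results holds for every finite $N$ with identically distributed summands. Proposition 2 is a closed-form bound under four-wise independence for events of probability at most $1/3$. It is sharp to second order for rare events. Proposition 3 is a closed-form bound under six-wise independence for events of any probability.

Work on limited independence has mostly treated bounded or Bernoulli summands (e.g., Schmidt et al. 1995, Skorski 2022). Closest to our question, Ramachandra and Natarajan (2020) build on Boros and Prékopa (1989) and identify cases in which Cantelli's bound is tight for pairwise independent Bernoulli variables. Garnett (2018) gives two-wise and three-wise independent counterexamples to small-deviation bounds. The central limit theorem is known to fail under limited independence (Janson 1988, Bradley and Pruss 2009). In our problem the marginal distribution is unknown and may change with $N$, so the Bernoulli structure has to be derived.

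We borrow three ideas. The link between $k$-wise independent bits and the classical moment problem is developed by Benjamini et al. (2012) and Peled et al. (2011), and our constructions follow it. Integer zeros of orthogonal polynomials are a classical obstruction for perfect codes and tight designs (Delsarte 1973). Finally, testing a nearly two-valued sum with a quadratic that vanishes at the two values comes from Friedgut et al. (2002). Jendrej et al. (2015) and Rubinstein and Safra (2015) extend that theorem to general mutually independent summands.

Section 2 sets out the benchmarks. Section 3 identifies the possible extreme distributions. Section 4 derives the results on tail probability and expected loss, and Section 5 applies them. Section 6 concludes. The Appendix proves the two finite-$N$ bounds.

## 2. Benchmark Results

Let $N,k\ge2$ and $\xi=X_1+\dots+X_N$, where the $X_n$ are identically distributed and $k$-wise independent, with mean $\mu$ and variance $\sigma^2>0$. The case $k\ge N$ is mutual independence. Put
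$$Y_n=\frac{X_n-\mu}{\sigma\sqrt N},\qquad S=\sum_{n=1}^N Y_n,\qquad \nu=1-\frac1N .$$
Let $\mathcal S_{N,k}$ be the class of all such sums $S$. We study
$$\mathcal T_{N,k}(t)=\sup_{S\in\mathcal S_{N,k}}\Pr(S\ge t),\qquad \mathcal L_{N,k}(z)=\sup_{S\in\mathcal S_{N,k}}\mathbb E(S-z)^+ .$$
A variable is *standardized* if it has mean $0$ and variance $1$. We write $\bar p=1-p$.

### 2.1. Aggregate Bounds

For $p\in(0,1)$, define
$$t_p=\sqrt{\bar p/p},\qquad z_p=\tfrac12\left(t_p-1/t_p\right),\qquad \psi(z)=\tfrac12\left(\sqrt{1+z^2}-z\right).$$
As $p$ varies, $t_p$ covers $(0,\infty)$ and $z_p$ covers $\mathbb R$. Let $Z_p$ equal $t_p$ with probability $p$ and $-1/t_p$ otherwise.

**Lemma 1 (Aggregate Bounds).** *Every standardized $S$ satisfies $\Pr(S\ge t_p)\le p$ and $\mathbb E(S-z_p)^+\le\psi(z_p)$, with equality for $Z_p$. A sequence of standardized variables that approaches equality in either bound converges in law to $Z_p$.*

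*Proof.* Write $t=t_p$, $z=z_p$ and $c=\sqrt{1+z^2}$. Let $T=t$ on $\{S\ge t\}$ and $T=-1/t$ elsewhere. Expanding the squares gives
$$\mathbb E(S-T)^2\le(t+1/t)^2\,[\,p-\Pr(S\ge t)\,],\qquad \mathbb E(|S-z|-c)^2=4c\,[\,\psi(z)-\mathbb E(S-z)^+].$$
This proves the bounds. Since $z+c=t$ and $z-c=-1/t$, near equality makes $S$ close in $L^2$ to a variable with values in $\{t,-1/t\}$. The zero mean then determines the two probabilities. $\blacksquare$

### 2.2. An Independent Benchmark

The Cauchy–Schwarz inequality gives the service-level form of the aggregate bound (see de la Peña et al. 2004):
$$(\mathbb E[S\,\mathbb I_A])^2\le p\bar p\qquad\text{if }\Pr(A)=p. \tag{1}$$
For comparison, we use the two-point construction of Li and Prokhorov. Take independent Bernoulli$(\pi)$ summands with $(1-\pi)^N=\bar p$, and let $A$ be the event that at least one equals $1$. Then
$$(\mathbb E[S\,\mathbb I_A])^2=N\bar p^{\,2}\left(\bar p^{\,-1/N}-1\right)=p\bar p-\frac\nu2p^2+O(p^3) \tag{2}$$
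as $p\to0$, uniformly in $N$. Under mutual independence, maximizing the left side is a continuum form of maximizing the sum of squared degrees of a hypergraph, a problem solved for large hypergraphs by Lebedev (2026).

**Remark 1.** We use (2) only as an example, and we rely on none of the upper bounds of Li and Prokhorov. Their Proposition 1 does not hold as stated. Let two independent variables equal $-3$ with probability $0.1$ and $1/3$ otherwise. Then $\Pr(\xi>-8/3)=0.81$, whereas that proposition gives the lower bound $0.8704$.

## 3. Extreme Distributions

By Lemma 1, we need to know when $S$ can approach a distribution with few atoms.

We recall the basic facts on Gaussian quadrature (Szegő 1975, Chapter 3). Take a law with infinite support and finite moments. Exactly one law with $r$ atoms shares its first $2r-1$ moments. Its atoms are the zeros of the monic orthogonal polynomial $P_r$. Its moment of order $2r$ is strictly smaller, as one sees by integrating $P_r^2$.

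For the standard normal law, we denote this $r$-atom variable by $G_r$, the *Gauss–Hermite* variable. In particular, $G_2=Z_{1/2}$. For the Poisson$(\lambda)$ law, the orthogonal polynomials are the Charlier polynomials $C_r(x;\lambda)$. With $y=x-\lambda$,
$$C_2=y^2-x,\qquad C_3=y(y-1)(y-2)-\lambda(3y-2). \tag{3}$$

### 3.1. Rigidity

The next theorem does not require identical distributions or equal variances.

**Theorem 1 (Limits with Few Atoms).** *For each $N$ in an infinite set, let $Y_1,\dots,Y_N$ be $k$-wise independent with mean zero and variances $v_n$, where $\sum_n v_n=1$ and $\max_n v_n\to0$. Suppose that $S=\sum_nY_n$ converges in law to a standardized variable $Z$ with exactly $r$ atoms, and that $k\ge2r$. Then one of the following holds.*

*(i) $k\le2r+1$, and $Z$ has the law of $G_r$.*

*(ii) $k=2r$, and for some $\lambda>0$ and some choice of sign, the atoms of $\lambda\pm\sqrt\lambda\,Z$ are the zeros of $C_r(\cdot\,;\lambda)$ and are all integers.*

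*If $r=2$, case (ii) forces $Z=Z_p$ in law, with $p=\frac m{2m+1}$ or $p=\frac{m+1}{2m+1}$ for an integer $m\ge1$. If $r=3$, case (ii) is impossible.*

*Proof.* Note that $r\ge2$. Constants $C$ below do not depend on $N$.

*Step 1: We may assume that the summands are uniformly bounded.* Let $T$ be an atom of $Z$ nearest to $S$. Since $\mathbb ES^2=\mathbb EZ^2$, the variables $S^2$ are uniformly integrable, and so $\mathbb E(S-T)^2\to0$. Put
$$Y_n'=\mathbb E[T\mid Y_n]-\mathbb ET .$$
These variables are uniformly bounded, centered and $k$-wise independent.

Pairwise independence gives $\mathbb E[S\mid Y_n]=Y_n$. Hence $Y_n'-Y_n$ is the orthogonal projection of $T-S$ onto the centered functions of $Y_n$. These subspaces are mutually orthogonal, so Bessel's inequality yields
$$\sum_n\mathbb E(Y_n'-Y_n)^2\le\mathbb E(T-S)^2\to0 .$$
After rescaling by a factor that tends to $1$, the $Y_n'$ satisfy all the hypotheses with the same limit $Z$. We therefore assume $|Y_n|\le C$.

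We will use the following consequence. Suppose the variables $h_n(Y_n)$ are uniformly bounded and their sum has bounded mean and variance. Then the sum has bounded moments of each even order up to $k$. Indeed, these moments are the same as under mutual independence, where all cumulants of the sum are bounded.

*Step 2: The summands nearly solve a common quadratic equation.* Define
$$d=\sum_n\mathbb EY_n^3,\qquad g_n=Y_n^2-dY_n-v_n,\qquad \eta^2=\sum_n\mathbb Eg_n^2 .$$
Then $|d|\le C$, $\mathbb Eg_n=0$, $\mathbb Eg_n^2\le Cv_n$, and
$$\sum_n\mathbb E[g_nY_n]=0,\qquad \sum_n\mathbb E[g_nY_n^2]=\eta^2. \tag{4}$$
Let $P$ be the monic polynomial of degree $r$ that vanishes at the atoms of $Z$. Let
$$U={\sum}'\,g_{n_1}Y_{n_2}\cdots Y_{n_{r-1}},$$
where $\sum'$ runs over ordered tuples of distinct indices. We evaluate $\mathbb E[P(S)U]$ in two ways.

For $j\le r$, each monomial of $S^jU$ involves at most $2r-1$ indices, so its expectation factorizes. It vanishes unless $S^j$ supplies each of $n_1,\dots,n_{r-1}$ and supplies no other index exactly once. Thus $\mathbb E[S^jU]=0$ for $j<r-1$, and
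$$\mathbb E[S^{r-1}U]=(r-1)!\,{\sum}'\,\mathbb E[g_{n_1}Y_{n_1}]\prod_{i\ge2}v_{n_i},$$
$$\mathbb E[S^rU]=\frac{r!}2{\sum}'\Big(\mathbb E[g_{n_1}Y_{n_1}^2]\prod_{i\ge2}v_{n_i}+(r-2)\,\mathbb E[g_{n_1}Y_{n_1}]\,\mathbb E[Y_{n_2}^3]\prod_{i\ge3}v_{n_i}\Big).$$
The last term is absent if $r=2$. Each factor with index $n$ is at most $Cv_n$ in absolute value. Allowing repeated indices therefore changes these sums by $O(\max_n v_n)$. By (4),
$$\mathbb E[P(S)U]=\frac{r!}2\,\eta^2+o(1).$$

On the other hand, inclusion–exclusion writes $U$ as a fixed linear combination of products of at most $r-1$ sums of the forms $\sum_nY_n^j$ with $j\ge1$ and $\sum_ng_nY_n^j$ with $j\ge0$. Each such sum is bounded in $L^{2r}$ by Step 1. Hence $U$ is bounded in $L^{2r/(r-1)}$.

Also, $P(S)$ is bounded in $L^2$ and tends to zero in probability, so it tends to zero in $L^{2r/(r+1)}$. Hölder's inequality gives $\mathbb E[P(S)U]\to0$. Therefore $\eta\to0$.

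Now $\sum_n\mathbb E[Y_n^2(Y_n-d)^2]=\eta^2+\sum_nv_n^2$. Pass to a subsequence along which $d$ converges, and from here on write $d$ for the limit. We obtain
$$\sum_n\mathbb E\big[Y_n^2(Y_n-d)^2\big]\to0. \tag{5}$$

*Step 3: The case $d=0$.* By (5) and Cauchy–Schwarz, $\sum_n\mathbb E|Y_n|^j\to0$ for all $j\ge3$. The first $k$ moments of $S$ thus tend to the normal moments. The moment of order $2r$ is bounded, so $Z$ has the first $2r-1$ normal moments. Hence $Z$ has the law of $G_r$. If $k\ge2r+2$, then $Z$ would also have the normal moment of order $2r$, which $G_r$ does not. This is case (i).

*Step 4: The case $d\ne0$.* By reflection, assume $d>0$. Put $I_n=\mathbb I_{\{Y_n>d/2\}}$, $K=\sum_nI_n$ and $\lambda=d^{-2}$. We have
$$|Y_n-dI_n|=\min(|Y_n|,|Y_n-d|)\le\frac2d\,|Y_n(Y_n-d)| .$$
By (5), $\sum_n\mathbb E(Y_n-dI_n)^2\to0$. Consequently $\sum_n\mathbb EI_n\to\lambda$ and $\operatorname{Var}(S-dK)\to0$. So $K$ converges in law to $\lambda+\sqrt\lambda\,Z$, which must be integer-valued.

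Since $\max_n\mathbb EI_n\le4\lambda\max_nv_n\to0$, the $j$-th factorial moment of $K$ tends to $\lambda^j$ for $j\le k$. As $K\ge0$, its moments of order below $k$ pass to the limit, whatever the parity of $k$. The limit therefore has $r$ atoms and the first $k-1$ Poisson moments. This forces $k=2r$ and gives case (ii).

*Step 5: Integer zeros.* Write $\lambda=m(m+1)$ with $m>0$ real. By (3), the zeros of $C_2$ are $m^2$ and $(m+1)^2$. If both are integers, then so is $2m+1$. Then $m$ is rational with an integer square, and hence is an integer. The mean $\lambda$ gives the upper atom the probability $m/(2m+1)$. Reflection gives $(m+1)/(2m+1)$.

Suppose $C_3$ has three integer zeros. Their sum is $3\lambda+3$, so $\lambda$ is rational. For integer $x$, the polynomial $-C_3(x;\lambda)$ is monic in $\lambda$ with integer coefficients, so $\lambda$ is an integer. At each zero, (3) shows that $u=3y-2$ divides
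$$27y(y-1)(y-2)=(u+2)(u-1)(u-4).$$
Thus $u$ divides $8$, and $y\in\{-2,0,1,2\}$. The values $0,1,2$ give $\lambda=0$. This leaves room for only one zero, whereas the zeros of an orthogonal polynomial are distinct. $\blacksquare$

### 3.2. Constructions

Call $Z$ *$k$-attainable* if there are $S_N\in\mathcal S_{N,k}$, one for each $N$, that converge to $Z$ in law. The $k$-attainable laws are closed under reflection. By a diagonal argument, they are also closed under weak limits.

We use a standard device. Suppose that $K\in\{0,\dots,N\}$ has the first $k$ moments of the Binomial$(N,\pi)$ law. Given $K$, place $K$ ones uniformly at random among $N$ positions. Any $j\le k$ given positions all receive ones with probability $\pi^j$. The resulting bits are therefore $k$-wise independent Bernoulli$(\pi)$ variables with sum $K$.

**Lemma 2 (Moment Completion).** *Let $\ell\ge2$. Let $\beta_N$ be laws on finite sets $\Lambda_N\subset\mathbb R$ with $\max\Lambda_N\to\infty$, and suppose that their $j$-th moments tend to $m_j$ for $j\le\ell$. Let $\omega$ be a law on a finite set $F$. Assume that:*

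*(a) $\omega$ has moments $m_j$ for $j<\ell$, and its $\ell$-th moment is less than $m_\ell$;*

*(b) $\operatorname{dist}(x,\Lambda_N)\to0$ for each $x\in F$;*

*(c) no nonzero polynomial of degree less than $\ell$ is nonnegative on $F$ and zero at all atoms of $\omega$.*

*Then for large $N$ there are laws $\omega_N$ on $\Lambda_N$ that have the same first $\ell$ moments as $\beta_N$ and converge weakly to $\omega$.*

*Proof.* By (c) and the supporting hyperplane theorem, $(m_1,\dots,m_{\ell-1})$ is interior to the convex hull of $\{(x,\dots,x^{\ell-1}):x\in F\}$. Hence $|F|\ge\ell$, and some law $\omega'$ that charges every point of $F$ has these moments. For small $\varepsilon>0$, the law $(1-\varepsilon)\omega+\varepsilon\omega'$ has $\ell$-th moment $m_\ell-c_0$ with $c_0>0$.

Move each of its atoms to a nearest point of $\Lambda_N$. Add mass $c/R^\ell$ at $R=\max\Lambda_N$, where $c\in[0,2c_0]$. The moments of orders $0,\dots,\ell-1$ now differ from those of $\beta_N$ by $o(1)$, uniformly in $c$.

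Remove these differences by solving a Vandermonde system for the weights of $\ell$ of the moved atoms. The corrections are $o(1)$ and affine in $c$, so the weights stay positive. The $\ell$-th moment is now $m_\ell-c_0+c+o(1)$, and by continuity it equals that of $\beta_N$ for some $c$. Finally, let $\varepsilon\to0$ slowly with $N$. $\blacksquare$

**Proposition 1 (Attainable Distributions).**

*(a) Every standardized variable is $3$-attainable.*

*(b) For every integer $m\ge1$, the variables $Z_{m/(2m+1)}$ and $Z_{(m+1)/(2m+1)}$ are $4$-attainable.*

*(c) For every $r\ge2$, the variable $G_r$ is $(2r+1)$-attainable.*

*Proof.* We verify condition (c) of Lemma 2 by counting zeros. A polynomial that vanishes at $x$ and is nonnegative at $x\pm\epsilon$ has at least two zeros in $[x-\epsilon,x+\epsilon]$, counted with multiplicity.

(a) First let $\omega$ be standardized and finitely supported, with negative third moment. Let $\beta_N$ be the law of $(2K-N)/\sqrt N$ for $K\sim$ Binomial$(N,\frac12)$. Let $F$ consist of the atoms of $\omega$ and their shifts by $\pm\epsilon$, for small $\epsilon$. Lemma 2 applies with $\ell=3$. Reflection covers positive third moments.

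Every standardized law is a weak limit of laws of these two kinds. To see this, discretize it and standardize again, and if necessary mix in a small amount of $Z_{1/3}$.

(b) Let $\lambda=m(m+1)$ and let $\beta_N$ be Binomial$(N,\lambda/N)$. Let $\omega$ be the two-atom quadrature law for Poisson$(\lambda)$, with atoms $m^2$ and $(m+1)^2$. Let $F$ consist of these atoms and their shifts by $\pm1$. The two resulting intervals are disjoint, so four zeros are required, and Lemma 2 applies with $\ell=4$. The standardized sum tends to $Z_{m/(2m+1)}$. Reflection gives the other law.

(c) Let $\beta_N$ be the law of $(2K-N)^2/N$ for $K\sim$ Binomial$(N,\frac12)$, and let $\omega$ be the law of $G_r^2$. Let $F$ consist of its atoms and the shifts of its positive atoms by $\pm\epsilon$. There are $\lfloor r/2\rfloor$ positive atoms, and $0$ is an atom when $r$ is odd. So $r$ zeros are required, and Lemma 2 applies with $\ell=r$.

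This gives a new law for $|2K-N|$. Attach an independent uniform sign. All odd moments of $2K-N$ then vanish, so the first $2r+1$ moments of $K$ are binomial. $\blacksquare$

For example, take $m=1$ in (b). There are $N$ four-wise independent events, each of probability $2/N$, of which exactly one occurs with probability close to $2/3$ and exactly four occur with probability close to $1/3$.

## 4. Tail Probability and Expected Loss

### 4.1. When Aggregation Remains Sharp

Define $\mathcal E_2=\mathcal E_3=(0,1)$ and
$$\mathcal E_4=\Big\{\tfrac12\Big\}\cup\Big\{\tfrac m{2m+1},\ \tfrac{m+1}{2m+1}:m=1,2,\dots\Big\},\qquad \mathcal E_5=\Big\{\tfrac12\Big\},\qquad \mathcal E_k=\varnothing\ \ (k\ge6).$$

**Theorem 2 (Sharpness of Aggregation).** *Fix $k\ge2$ and $p\in(0,1)$. If $p\in\mathcal E_k$, then*
$$\lim_{N\to\infty}\mathcal T_{N,k}(t_p)=p\qquad\text{and}\qquad\lim_{N\to\infty}\mathcal L_{N,k}(z_p)=\psi(z_p).$$
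*If $p\notin\mathcal E_k$, then*
$$\limsup_{N\to\infty}\mathcal T_{N,k}(t_p)<p\qquad\text{and}\qquad\limsup_{N\to\infty}\mathcal L_{N,k}(z_p)<\psi(z_p).$$

*Proof.* Suppose that either upper limit equals the aggregate bound. By Lemma 1, sums in $\mathcal S_{N,k}$ converge to $Z_p$ along a subsequence. For $k\ge4$, Theorem 1 with $r=2$ gives $p\in\mathcal E_k$.

Conversely, let $p\in\mathcal E_k$. By Proposition 1, there are $S_N\in\mathcal S_{N,k}$ that converge to $Z_p$. Uniform integrability gives the statement on expected loss.

For the tail probability, we must move the upper atom past the threshold. Fix $\theta\in(0,1)$. Let $V_1,\dots,V_N$ be iid two-point variables, independent of the $Y_n$, with mean $0$ and variance $1/N$, whose lower value has probability $\theta/N$. With probability at least $1-\theta$, all of them take the upper value, and then $\sum_nV_n\ge\sqrt\theta$.

Choose $\varepsilon>0$ so small that $\sqrt{1-\varepsilon^2}\,t_p+\varepsilon\sqrt\theta>t_p$. The variables $\sqrt{1-\varepsilon^2}\,Y_n+\varepsilon V_n$ are identically distributed and $k$-wise independent, and their sum is standardized. Hence $\liminf_N\mathcal T_{N,k}(t_p)\ge(1-\theta)p$. Now let $\theta\to0$. $\blacksquare$

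**Remark 2.** By Theorem 1, the strict inequalities also hold for summands with different distributions, means and variances, provided that the largest share of the total variance tends to zero.

### 4.2. Four-Wise Independence

We now improve (1) for every finite $N$.

**Proposition 2 (Four-Wise Bound).** *Let $S\in\mathcal S_{N,4}$, and let $A$ be an event of probability $p\le1/3$. Then*
$$(\mathbb E[S\,\mathbb I_A])^2\le p\bar p-\frac\nu2\left(\frac{p(1-3p)}{1-p}\right)^2. \tag{6}$$

The proof is in the Appendix. Complementation gives the corresponding bound for $p\ge2/3$. The correction vanishes at $p=1/3$, the smallest point of $\mathcal E_4$. As $p\to0$, the bound agrees with the independent example (2) up to $O(p^3)$. This has the following consequence.

**Corollary 1 (Expected Loss in the Tail).** *As $z\to\infty$, uniformly over $N\ge2$ and $k\ge4$,*
$$\mathcal L_{N,k}(z)=\psi(z)-\frac{\nu}{32z^3}+O(z^{-5}).$$

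*Proof.* Put $c=1+\nu/2$, $u_0=1/(2z)$ and $u=\sqrt{\Pr(S>z)}\le1/z$. By (6),
$$\mathbb E(S-z)^+\le u-\frac c2u^3-zu^2+O(z^{-5}).$$
We have $u-zu^2=\frac1{4z}-z(u-u_0)^2$ and $u^3\ge u_0^3+3u_0^2(u-u_0)$. Maximizing the resulting quadratic in $u-u_0$ bounds the right side by
$$\frac1{4z}-\frac c{16z^3}+O(z^{-5}).$$
Example (2) with $p=u_0^2$ gives a matching lower bound, because $\mathbb E(S-z)^+\ge\mathbb E[S\,\mathbb I_A]-zp$. Finally, $\psi(z)=\frac1{4z}-\frac1{16z^3}+O(z^{-5})$. $\blacksquare$

The corollary includes mutual independence. The leading term of the gain is therefore already present at $k=4$.

### 4.3. Six-Wise Independence

**Proposition 3 (Six-Wise Bound).** *Let $S\in\mathcal S_{N,6}$, and let $A$ be an event of any probability $p$. Then*
$$(\mathbb E[S\,\mathbb I_A])^2+\frac{2\nu}5\,(\mathbb E[S\,\mathbb I_A])^4\le p\bar p. \tag{7}$$

The proof is in the Appendix. By (2), the constant $2/5$ cannot be raised above $1/2$, even under mutual independence. Under five-wise independence, no positive constant works for all $N$, because $Z_{1/2}$ is $5$-attainable.

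**Remark 3.** At the center of the distribution, more independence is needed than in the tail. The bound that Li and Prokhorov propose for $\mathbb E|S|$ tends to $\sqrt{2/e}\approx0.858$. However, $G_4$ is $9$-attainable, and
$$\mathbb E|G_4|=\frac{1+\sqrt3}{\sqrt{6+2\sqrt3}}\approx0.888 .$$
Their bound therefore does not extend to nine-wise independence for large $N$.

## 5. Applications

### 5.1. Bundle Pricing

Let $X_n$ be a customer's valuation of good $n$, and let the bundle price be $q=N\mu-t\sigma\sqrt N$ with $t>0$ fixed. Aggregation bounds the probability $\alpha=\Pr(\xi\le q)$ of losing the sale by $1/(1+t^2)$.

Apply Theorem 2 to $-S$. Under four-wise independence, this guarantee is asymptotically best possible exactly when $t^2$ is $1$ or a ratio of consecutive positive integers.

Under six-wise independence, apply (7) to $A=\{\xi\le q\}$, for which $|\mathbb E[S\,\mathbb I_A]|\ge t\alpha$. For every $N$ and $t$, this gives the stronger guarantee
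$$(1+t^2)\,\alpha+\frac{2\nu}5\,t^4\alpha^3\le1 .$$

### 5.2. Inventory Management

A warehouse stocks $q$ units against the pooled demand $\xi$, with unit shortage cost $b>0$ and unit holding cost $h>0$. Its minimax cost is
$$\mathcal C_{N,k}=\inf_q\,\sup\,\mathbb E\big[b(\xi-q)^++h(q-\xi)^+\big]=\sigma\sqrt N\,\inf_z\big[(b+h)\mathcal L_{N,k}(z)+hz\big].$$
Scarf's rule guarantees the cost $\sigma\sqrt{Nbh}$. Put $p=h/(b+h)$, and define
$$\Phi(x)=\left[\frac5{4\nu}\left(\sqrt{1+\tfrac85\nu x(1-x)}-1\right)\right]^{1/2},\qquad 0\le x\le1 .$$

**Corollary 2 (Risk Pooling).**

*(a) For fixed $k$, the ratio $\mathcal C_{N,k}/(\sigma\sqrt{Nbh})$ tends to $1$ as $N\to\infty$ if $p\in\mathcal E_k$. Otherwise its upper limit is less than $1$.*

*(b) As $p\to0$, the ratio equals $1-\nu p/4+O(p^2)$, uniformly over $N\ge2$ and $k\ge4$.*

*(c) If $k\ge6$, stocking $q=N\mu+\sigma\sqrt N\,\Phi'(p)$ costs at most $(b+h)\sigma\sqrt N\,\Phi(p)$.*

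*Proof.* (a) We have $(b+h)\psi(z_p)+hz_p=\sqrt{bh}$. If $p\notin\mathcal E_k$, take $z=z_p$ and use Theorem 2. If $p\in\mathcal E_k$, take $S_N\to Z_p$. Weak convergence with bounded variances gives $\mathbb E(S_N-z)^+\to\mathbb E(Z_p-z)^+$ uniformly in $z$. Moreover, for every $z$,
$$(b+h)\,\mathbb E(Z_p-z)^++hz\ge(b+h)\,p\,(t_p-z)+hz=\sqrt{bh}.$$

(b) Corollary 1 at $z=z_p$ gives the upper bound. Example (2) gives the lower bound, because $(b+h)\mathbb E(S-z)^++hz\ge(b+h)\mathbb E[S\,\mathbb I_A]$ for every $z$.

(c) Inequality (7) says that $|\mathbb E[S\,\mathbb I_A]|\le\Phi(\Pr(A))$. The function $\Phi$ is concave, being an increasing concave function of $x(1-x)$. For $z=\Phi'(p)$, it follows that
$$\mathbb E(S-z)^+\le\max_x\,[\Phi(x)-zx]=\Phi(p)-zp .$$
Substituting into the cost proves the claim. $\blacksquare$

Table 2 uses the parameters of Li and Prokhorov's inventory example: $b=4$, $h=1$ and $\sigma=1$. The last column comes from (2) and is a lower bound on $\mathcal C_{N,k}$ for every $k$. In these two cases, six-wise independence secures more than half of any saving that mutual independence could provide.

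**Table 2. Inventory Costs**

| $N$ | Aggregation | Six-wise guarantee | Lower bound |
|---|---|---|---|
| 10 | 6.325 | 6.159 | 6.009 |
| 20 | 8.944 | 8.698 | 8.474 |

### 5.3. Option Pricing

Let $X_n$ be the price change on day $n$. A long position in calls and puts with a common maturity has a convex, piecewise linear payoff. Fix such a payoff $\varphi$ as a function of $S$, and assume that it is not affine. The aggregate bound $M(\varphi)$ is the supremum of $\mathbb E\varphi(Z)$ over standardized $Z$.

**Corollary 3 (Payoffs with $r$ Pieces).** *If $\varphi$ is a maximum of $r$ affine functions and $k\ge2r+2$, then*
$$\limsup_{N\to\infty}\ \sup_{S\in\mathcal S_{N,k}}\mathbb E\varphi(S)<M(\varphi).$$
*For each $r\ge2$, this fails for some such $\varphi$ when $k=2r+1$. For $r=3$, it already holds when $k\ge6$, unless $G_3$ attains $M(\varphi)$.*

*Proof.* Suppose that the upper limit equals $M=M(\varphi)$. A subsequence of sums then converges to some $Z$ with $\mathbb EZ=0$, $\mathbb EZ^2\le1$ and $\mathbb E\varphi(Z)=M$. Let $Z'$ be the conditional mean of $Z$ given the first affine piece that is active at $Z$. Then $Z'$ has at most $r$ atoms, and $\mathbb E\varphi(Z')\ge M>\varphi(0)$. In particular, $v=\operatorname{Var}Z'>0$.

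If $v<1$, convexity gives
$$\mathbb E\varphi(Z'/\sqrt v)-\varphi(0)\ge\frac{M-\varphi(0)}{\sqrt v}>M-\varphi(0),$$
which is impossible. So $v=1$, and $Z=Z'$ is standardized with at most $r$ atoms. Theorem 1 now gives the first and last claims.

For the second claim, take $\varphi(s)=\max_j(2x_js-x_j^2)$, where the $x_j$ are the atoms of $G_r$. Then $\varphi(s)\le s^2$, with equality at these atoms. So $G_r$ attains $M=1$, and Proposition 1(c) applies. $\blacksquare$

## 6. Conclusion

For many identically distributed summands, three-wise independence adds nothing to the Cantelli and Scarf bounds in the limit. Four-wise independence improves them outside an explicit countable set of thresholds, five-wise independence improves them at all thresholds but one, and six-wise independence improves them everywhere.

We have not determined the exact limiting bounds for $p\notin\mathcal E_k$, or the best constant in (7), which lies between $2/5$ and $1/2$. We also leave open whether case (ii) of Theorem 1 can occur for some $r\ge4$.

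## Appendix: Proofs of the Finite-$N$ Bounds

Both proofs use the projections of Hoeffding (1948). Assume $0<p<1$. Permute the summands uniformly at random, independently of everything else. This preserves $S$ and $A$. It also preserves $k$-wise independence, because the marginals are identical. We may therefore assume that the variables
$$x_n=\Pr(A\mid Y_n)-p\in[-p,\bar p]$$
are identically distributed. They are centered and $k$-wise independent. Put
$$L=\sum_nx_n,\qquad W=\mathbb EL^2,\qquad \tau=\sum_n\mathbb Ex_n^3,\qquad \delta=p\bar p-W .$$
Then $\mathbb E[L\,\mathbb I_A]=W$ and $\mathbb E(\mathbb I_A-p-L)^2=\delta$. By Cauchy–Schwarz,
$$(\mathbb E[S\,\mathbb I_A])^2=\Big(\sum_n\mathbb E[Y_nx_n]\Big)^2\le W. \tag{A1}$$
It remains to bound $\delta$ from below, and we may assume $W>0$.

### Proof of Proposition 2

For $m\ne n$, let
$$y_{mn}=\Pr(A\mid Y_m,Y_n)-p-x_m-x_n .$$
Under four-wise independence, the $y_{mn}$ with $m<n$ are orthogonal to one another, to the constants and to every $x_j$. Bessel's inequality gives $\sum_{m\ne n}\mathbb Ey_{mn}^2\le2\delta$.

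Put $D=\sum_{m\ne n}\mathbb E[y_{mn}x_mx_n]$. Expanding $L^2$ and applying Cauchy–Schwarz, we get
$$pW+\tau+D=\mathbb E[L^2\,\mathbb I_A]\ge W^2/p. \tag{A2}$$

Next we use $y_{mn}\le\bar p-x_m-x_n$. If $\kappa\ge0$, $x,x'\le\bar p$ and $y\le\bar p-x-x'$, then
$$\kappa\,yxx'+\tfrac12(xx')^2(x+x'-\bar p)\le\max\big(\kappa,\ \tfrac12\bar p^{\,2}-\kappa\big)\,|yxx'|. \tag{A3}$$
This is clear if $x+x'\le\bar p$. Otherwise $0<xx'\le\bar p^{\,2}$, $y<0$ and $x+x'-\bar p\le|y|$, so the left side is at most $(\frac12\bar p^{\,2}-\kappa)|yxx'|$.

Apply (A3) with $\kappa=\nu W$, sum over $m\ne n$ and take expectations. The left side becomes $\nu W(D+\tau-\frac12\bar pW)$. On the right side, Cauchy–Schwarz gives
$$\sum_{m\ne n}\mathbb E|y_{mn}x_mx_n|\le W\sqrt{2\nu\delta}.$$
Put $\rho=\sqrt{2\delta/\nu}$. Using (A2), dividing by $\nu W^2$ and substituting $W/p=\bar p-\nu\rho^2/(2p)$, we obtain
$$\frac{1-3p}2\le\rho\left[\frac{\nu\rho}{2p}+\max\Big(\nu,\ \frac{\bar p^{\,2}}{2W}-\nu\Big)\right]. \tag{A4}$$

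Suppose that $\rho<p(1-3p)/\bar p$. Then $\rho<p$, $\delta<\nu p^2/2$ and $W\ge p\bar p^{\,2}$. Since $p\le1/3$,
$$\frac{\nu\rho}{2p}+\nu\le\frac{1-3p}{2\bar p}+1\le\frac{1-3p}{2p}+1=\frac{\bar p}{2p},$$
and
$$\frac{\bar p^{\,2}}{2W}-\frac{\bar p}{2p}=\frac{\bar p\,\delta}{2pW}\le\frac\nu{4\bar p}\le\frac\nu2\le\nu-\frac{\nu\rho}{2p}.$$
So the bracket in (A4) is at most $\bar p/(2p)$. This gives $\rho\ge p(1-3p)/\bar p$, a contradiction.

Hence $\delta=\frac\nu2\rho^2\ge\frac\nu2\big(p(1-3p)/\bar p\big)^2$, and (6) follows from (A1). $\blacksquare$

### Proof of Proposition 3

Let $Q=(L+p)(L-\bar p)$. Put $e=L-\bar p$ on $A$ and $e=-p-L$ off $A$. Then $Q=e(1+e)$ and $\mathbb Ee^2=\delta$. We have the identity
$$125e^2-35Q^2+4Q^3=e^2(2e-3)^2(e^2+6e+10)\ge0 .$$
Let $M_2$ and $M_3$ be the second and third central moments of $Q$. Since $\mathbb EQ=-\delta\le0$, we have $\mathbb EQ^2\ge M_2$ and $\mathbb EQ^3\le M_3$. Therefore
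$$125\,\delta\ge35M_2-4M_3. \tag{A5}$$

Put $d=\bar p-p$ and $g_n=x_n^2-dx_n-W/N$. Then $Q-\mathbb EQ=\Gamma+J$, where
$$\Gamma=\sum_ng_n,\qquad J=\sum_{m\ne n}x_mx_n .$$
Let $\eta^2=\sum_n\mathbb Eg_n^2$ and $\gamma=\sum_n\mathbb E[g_nx_n]=\tau-dW$. Each monomial in $(\Gamma+J)^3$ involves at most six indices, so we may compute as under mutual independence. This gives $M_2=\eta^2+2\nu W^2$ and
$$\mathbb E\Gamma^3=\sum_n\mathbb Eg_n^3,\qquad \mathbb E[\Gamma^2J]=2\nu\gamma^2,\qquad \mathbb E[\Gamma J^2]=4\nu W(\eta^2+d\gamma),$$
$$\mathbb EJ^3=4\nu(\gamma+dW)^2+8\nu\Big(1-\frac2N\Big)W^3 .$$

Because $x_n\in[-p,\bar p]$, we have $g_n\le p\bar p$, and hence $\mathbb E\Gamma^3\le p\bar p\,\eta^2$. Also $W\le p\bar p$ and $\gamma^2\le W\eta^2$. It follows that
$$\begin{aligned}M_3&\le p\bar p\,\eta^2+\nu\big[12W\eta^2+10\gamma^2+20dW\gamma+4d^2W^2+8W^3\big]\\&\le p\bar p\,\eta^2+\nu\big[22p\bar p\,\eta^2+20|d|\sqrt{p\bar p}\,W\eta+(4d^2+8p\bar p)W^2\big].\end{aligned}$$
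Write $s=d^2=1-4p\bar p$. Since $\nu\le1$,
$$35M_2-4M_3\ge50\nu W^2+\nu\Big[(12+23s)\eta^2-40\sqrt{s(1-s)}\,W\eta+(12-8s)W^2\Big].$$
The quadratic form in brackets is nonnegative, because
$$(12+23s)(12-8s)-400s(1-s)=216s^2-220s+144>0 .$$
By (A5), $\delta\ge\frac25\nu W^2$, that is, $W+\frac25\nu W^2\le p\bar p$. Inequality (7) follows from (A1). $\blacksquare$

## References

Benjamini, I., Gurel-Gurevich, O., and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

Boros, E. and Prékopa, A. (1989). Closed form two-sided bounds for probabilities that at least $r$ and exactly $r$ out of $n$ events occur. *Mathematics of Operations Research*, 14.

Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. *Stochastic Processes and their Applications*, 119.

de la Peña, V. H., Ibragimov, R., and Jordan, S. (2004). Option bounds. *Journal of Applied Probability*, 41A.

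Delsarte, P. (1973). An algebraic approach to the association schemes of coding theory. *Philips Research Reports Supplements*, 10.

Friedgut, E., Kalai, G., and Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 29.

Garnett, B. (2018). Small deviations of sums of independent random variables. arXiv:1804.01529.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19.

Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. *Stochastics*, 23.

Jendrej, J., Oleszkiewicz, K., and Wojtaszczyk, J. O. (2015). On some extensions of the FKN theorem. *Theory of Computing*, 11.

Lebedev, N. (2026). Maximizing the sum of squared degrees in every fixed rank. arXiv:2612.24469.

Li, Z. and Prokhorov, A. (2024). Tail probability and expected loss revisited: Theory and applications of semiparametric bounds. arXiv:2404.02400.

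Lo, A. W. (1987). Semi-parametric upper bounds for option prices and expected payoffs. *Journal of Financial Economics*, 19.

Peled, R., Yadin, A., and Yehudayoff, A. (2011). The maximal probability that $k$-wise independent bits are all 1. *Random Structures & Algorithms*, 38.

Ramachandra, A. and Natarajan, K. (2020). Tight probability bounds with pairwise independence. arXiv:2006.00516.

Rubinstein, A. and Safra, M. (2015). Boolean functions whose Fourier transform is concentrated on pairwise disjoint subsets of the input. arXiv:1512.09045.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.

Schmidt, J. P., Siegel, A., and Srinivasan, A. (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 8.

Skorski, M. (2022). Tight Chernoff-like bounds under limited independence. arXiv:2209.01587.

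Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.
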